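\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathcal{E}}
\newcommand\rx{\mathrm{x}}
\newcommand\ru{\mathrm{u}}
\newcommand\ry{\mathrm{y}}
\newcommand\rw{\mathrm{w}}
\newcommand\eps{\varepsilon}

\title{Deducing Maximality from Storage Functions in the Passivation and Cooperative Control of Passive-Short MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharf, Jain and Zelazo showed that a linear input-output transformation makes an equilibrium-independent passive-short SISO system maximal equilibrium-independent passive, provided that its steady-state relation is a ``cursive'' curve. We remove this hypothesis for square systems with any number of inputs whose storage functions are \emph{steep}. Storage functions given by a fixed positive-definite quadratic form, or by the Bregman divergence of a strictly convex superlinear energy, are steep. If such a system is real-analytic, the existence of one equilibrium implies that every passivizing transformation yields a maximally monotone relation. Analyticity can be replaced by one isolated equilibrium, or by controllability on an open set, but not by $\mathcal C^\infty$ smoothness. For general positive-definite storage functions and a local condition such as detectability, maximality holds if and only if the steady-state relation is nonempty and closed. We deduce output convergence along bounded trajectories of feasible, well-posed networks of output-strictly passivized agents. For SISO or reciprocal components, the limit solves a dual pair of network optimization problems.
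\end{abstract}

\section{Introduction}
Passivity allows a network to be analyzed one component at a time \cite{Arcak}. The operating point of a network is rarely known beforehand, so each component is usually required to be passive about all of its equilibria \cite{Hines}. This makes its steady-state input-output (I/O) relation monotone, but it does not ensure that the network has an equilibrium. For that purpose one asks that the relation be \emph{maximally} monotone. The resulting property, maximal equilibrium-independent passivity (MEIP), links cooperative control with convex network optimization \cite{BZA}.

The two parts of MEIP are checked in different ways. Passivity is an inequality, certified by a storage function. Maximality states that a whole family of nonlinear equations is solvable. We show that in many cases the storage function certifies this as well.

\subsection{Literature Review}
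Our starting point is the work of Sharf, Jain and Zelazo \cite{SJZ}. Building on \cite{Xia}, they passivize equilibrium-independent passive-short (EIPS) SISO systems by a linear I/O transformation. Their Theorem~7 states that the new system is MEIP if the steady-state relation is cursive, i.e., a continuous, essentially simple curve escaping to infinity at both ends. Their Theorem~8 derives a network optimization framework under the same hypothesis. They verify it for stable linear systems and for a class of systems with one state, and they pose the MIMO case as a direction for further work.

Sharf and Zelazo \cite{SZchar} later described all linear transformations between given passivity indices, including the MIMO case; see \cite{Usova} for general quadratic supply rates. These results concern the dissipation inequality. The MIMO network theory of \cite{SZmimo} takes maximality as an assumption. Simpson-Porco \cite[Lemma~A.1]{SP} gives sufficient conditions for it, largely by reduction to the case of a continuous steady-state map.

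Maximality can also be obtained by eliminating the state from a maximally monotone operator, as Camlibel and van der Schaft do for port-Hamiltonian systems \cite{CvdS}. This uses a relative-interior constraint qualification, which Li, Rockafellar and Sun \cite{LRS} recently showed to be unnecessary for piecewise polyhedral operators. This route needs a monotonicity inequality between \emph{every} two states, whereas an EIPS system only compares a state with an equilibrium.

\subsection{Contributions}
We consider square systems with positive-definite $\mathcal C^1$ storage functions.
\begin{enumerate}
\item[i)] Theorem~\ref{thm.main}, the main result, concerns steep storage functions (Definition~\ref{def.steep}). If the system has an equilibrium and is analytic, then every passivizing transformation makes it MEIP. The same holds without analyticity if some equilibrium is isolated, or if the system is controllable on an open set. No incremental inequality and no information on the shape of the steady-state relation is used. Cursiveness becomes a conclusion.
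\item[ii)] Theorem~\ref{thm.closed} treats other storage functions. Under a local regularity condition, such as detectability, the transformed system is MEIP exactly when the steady-state relation is nonempty and closed.
\item[iii)] Theorem~\ref{thm.network} extends the network theorem of \cite{SJZ} to these agents, under feasibility, well-posedness and boundedness assumptions. For MIMO agents, its optimization part also assumes reciprocity.
\end{enumerate}

We use Minty's criterion \cite{Minty} and the classical relation between Lyapunov functions and degree \cite{KZ,Brockett}. That relation applies to isolated equilibria. To handle singular and unbounded sets of equilibria, we treat the reference equilibrium of the storage function as an additional unknown. We then count solutions modulo two, using the Borel--Haefliger fundamental class \cite{BH}.

Sections~\ref{sec.back} and~\ref{sec.mot} set up the problem, and Section~\ref{sec.tools} develops the tools. The three theorems occupy Sections~\ref{sec.main}--\ref{sec.net}, and Section~\ref{sec.case} applies them.

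\paragraph*{Preliminaries}
The Euclidean norm is $|\cdot|$, the relative interior is $\mathrm{ri}$, and the Legendre transform of $\Lambda$ is $\Lambda^\star$. ``Analytic'' means real-analytic. The \emph{index} of an isolated zero of a continuous map is its local Brouwer degree. It is preserved by homotopies with no other zero in a fixed neighborhood, and it changes at most in sign under a local homeomorphism. We use the following fact \cite{Amann}.
\begin{itemize}
\item[(G)] If an isolated critical point of a $\mathcal C^1$ function on $\R^n$ is a local minimum, then the gradient has index $1$ there.
\end{itemize}
An \emph{analytic set} is the zero set of an analytic map on an open subset of a Euclidean space. Its dimension is the largest $q$ for which it is a $q$-dimensional analytic submanifold near one of its points. It is a countable union of analytic submanifolds of dimension at most $q$ \cite{Loj}.

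\section{Background}\label{sec.back}
\subsection{Maximal Equilibrium-Independent Passivity}
Throughout, $\Sigma$ is a system
\[
\dot x=f(x,u),\quad y=h(x,u),\qquad x\in\R^n,\quad u,y\in\R^d,
\]
where $f$, $h$ and $\partial h/\partial u$ are continuous on $\R^n\times\R^d$. Its equilibria form the closed set $Z=f^{-1}(0)$, whose points we write as $p=(\rx_p,\ru_p)$. Put $v(x,u)=(u,h(x,u))$. The \emph{steady-state relation} is $k=v(Z)$. An equilibrium is \emph{isolated} if it has a neighborhood containing no other equilibrium with the same I/O pair.

A relation is \emph{monotone} if $(\ru-\ru')^\top(\ry-\ry')\ge0$ for any two of its pairs. It is \emph{maximally monotone} if, in addition, it has no proper monotone extension. As in \cite{SJZ}, a system is \emph{MEIP} if it is passive about each of its equilibria and its steady-state relation is maximally monotone.

\subsection{Shortage of Passivity and Passivizing Transformations}
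\begin{definition}
The system $\Sigma$ is \emph{EIPS} if there is a quadratic form $Q$ on $\R^{2d}$, with at least $d$ negative eigenvalues, such that each $p\in Z$ admits a $\mathcal C^1$ storage function $S_p$, zero at $\rx_p$ and positive elsewhere, satisfying
\begin{equation}\label{eq.eips}
\nabla S_p(x)^\top f(x,u)\le Q\big(v(x,u)-v(p)\big)\quad\text{for all }x,u.
\end{equation}
\end{definition}

The setting of \cite{SJZ} is $d=1$ and $Q=Q_{\rho,\nu}$, where
\[
Q_{\rho,\nu}(u,y)=u^\top y-\rho|y|^2-\nu|u|^2,\qquad \rho\nu<1/4.
\]

\begin{definition}
Let $\rho',\nu'\ge0$ and $\rho'\nu'<1/4$. An invertible matrix $T\in\R^{2d\times2d}$ is \emph{passivizing, with indices} $(\rho',\nu')$, if $Q\le c\,Q_{\rho',\nu'}\circ T$ for some $c>0$. The transformed system $\tilde\Sigma$ has the trajectories of $\Sigma$, with input and output $(\tilde u,\tilde y)=T(u,y)$. Its steady-state relation is $\lambda=Tk$.
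\end{definition}

We rescale $Q$ and $S_p$ so that $c=1$. By \eqref{eq.eips}, $\tilde\Sigma$ is passive about every equilibrium, with indices $(\rho',\nu')$. Passivizing matrices exist for all such indices. Indeed, $Q\le|a|^2-|b|^2$ in suitable linear coordinates $(a,b)\in\R^d\times\R^d$, and the right-hand side is congruent to $Q_{\rho',\nu'}$ by Sylvester's law of inertia. If $Q=Q_{\rho,\nu}$, one can take $T=T^0\otimes\mathrm{Id}_d$, where $T^0$ is the $2\times2$ matrix constructed in \cite{SJZ}; see \cite{SZchar}.

\subsection{Diffusively-Coupled Network Model}
Place transformed agents $\tilde\Sigma_i$ at the vertices of a finite graph, and controllers $\Pi_e:\zeta_e\mapsto\mu_e$, possibly static, on its edges. All signals take values in $\R^d$. With $\E$ the Kronecker product of the incidence matrix and $\mathrm{Id}_d$, the stacked signals obey
\begin{equation}\label{eq.couple}
\zeta=\E^\top\tilde y,\qquad \tilde u=-\E\mu.
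\end{equation}
The steady-state relation of $\Pi_e$ is $\gamma_e$. The network is \emph{well-posed} if its equations determine all signals as continuous functions of the joint state.

\section{Motivation and Problem Formulation}\label{sec.mot}
Passivity about all equilibria does not by itself imply maximality. In each example below, $T=\mathrm{Id}$ is passivizing.

\begin{example}\label{ex.tanh}
Let $\dot x=-\tanh x+u$ and $y=\tanh x$. The function $S_p(x)=\int_{\rx_p}^x(\tanh s-\tanh\rx_p)\,ds$ satisfies \eqref{eq.eips} with $Q=Q_{1,0}$. The system is analytic and controllable, and its equilibria are isolated. Yet $k=\{(s,s):|s|<1\}$ is not maximal.
\end{example}

\begin{example}\label{ex.drift}
Let $\dot x=u^2$ and $y=(2+\sin x)u$. Here $k=\{(0,0)\}$, and $S_p=\log\cosh(x-\rx_p)$ satisfies $\dot S_p\le u^2\le uy$. The relation is closed but not maximal. Under the feedback $u=1-y$ we have $\dot x\ge1/16$, and the output oscillates forever.
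\end{example}

\begin{example}\label{ex.smooth}
Let $\theta(x)=e^{1/x}$ for $x<0$ and $\theta(x)=0$ otherwise. The $\mathcal C^\infty$ system
\[
\dot x=\theta(x)+u^2e^{-x},\qquad y=(2+\sin x)u
\]
has the equilibria $\ru_p=0$, $\rx_p\ge0$, so again $k=\{(0,0)\}$. The quadratic function $S_p=\frac12(x-\rx_p)^2$ satisfies $\dot S_p\le xe^{-x}u^2\le uy$.
\end{example}

\begin{example}\label{ex.torus}
There is a $\mathcal C^\infty$ SISO system with $n=3$ for which $Z$ is a single point, and which is passive about it with a $\mathcal C^\infty$, positive-definite, radially unbounded storage function. It is constructed in the appendix.
\end{example}

The first two systems are analytic, but their storage functions grow only linearly. The third has a quadratic storage function but is not analytic. We seek conditions on $f$, $h$ and $S_p$ that exclude such behavior and can be checked without computing $k$.

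From now on, $\Sigma$ is EIPS and $T$ is any passivizing matrix.

\section{Maximality as a Solvability Problem:\\ A Topological Approach}\label{sec.tools}
Define the scattering variables $w=(\tilde u+\tilde y)/2$ and $z=(\tilde u-\tilde y)/2$, viewed as functions of $(x,u)$. The pair $(w,z)$ is an invertible linear function of $v$, and $\tilde u^\top\tilde y=|w|^2-|z|^2$. Hence \eqref{eq.eips} gives
\begin{multline}\label{eq.scat}
\nabla S_p(x)^\top f(x,u)\\ \le|w(x,u)-w(p)|^2-|z(x,u)-z(p)|^2.
\end{multline}
Let $D=w(Z)$, and let $X(\rw)=\{\rx_p:p\in Z,\ w(p)=\rw\}$.

\begin{lemma}\label{lem.minty}
The linear map $v\mapsto w$ is a bi-Lipschitz bijection from $k$ onto $D$. The system $\tilde\Sigma$ is MEIP if and only if $D=\R^d$.
\end{lemma}
\begin{proof}
Taking $(x,u)=p'\in Z$ in \eqref{eq.scat} gives $|z(p')-z(p)|\le|w(p')-w(p)|$. This proves the first claim and the monotonicity of $\lambda$. By Minty's theorem \cite{Minty}, a monotone relation is maximal exactly when the sums $\tilde\ru+\tilde\ry$ of its pairs fill $\R^d$.
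\end{proof}

In particular, $k$ is closed if and only if $D$ is. Also, equilibria with the same value $\rw$ have the same input $\ru$, so they form the set $X(\rw)\times\{\ru\}$. Next we show that $w$ can serve as an input near any equilibrium.

\begin{lemma}\label{lem.local}
Let $p_0=(\rx_0,\ru_0)\in Z$ and $\rw_0=w(p_0)$. The map $\Theta(x,u)=(x,w(x,u))$ is a local homeomorphism at $p_0$. Near $(\rx_0,\rw_0)$, the continuous map $F=f\circ\Theta^{-1}$ satisfies
\begin{equation}\label{eq.key}
\nabla S_p(x)^\top F(x,\rw)\le|\rw-w(p)|^2\quad\text{for every }p\in Z,
\end{equation}
and $F(x,\rw)=0$ implies $x\in X(\rw)$.
\end{lemma}
\begin{proof}
Since $\nabla S_{p_0}(\rx_0)=0$, inequality \eqref{eq.scat} gives $|z(\rx_0,u)-z(p_0)|\le|w(\rx_0,u)-\rw_0|$. Thus $|\partial_uz(p_0)a|\le|\partial_uw(p_0)a|$ for all $a\in\R^d$. If $\partial_uw(p_0)a=0$, then $\partial_uv(p_0)a=0$, and the first component of this vector is $a$. So $\partial_uw(p_0)$ is invertible. The implicit function theorem, with $x$ as a continuous parameter, provides $\Theta^{-1}$. The other claims follow from \eqref{eq.scat} and the definition of $X$.
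\end{proof}

We write $F_0=F(\cdot,\rw_0)$. Although $F$ is defined only locally, the equilibrium $p$ in \eqref{eq.key} may be arbitrarily far away.

\begin{lemma}\label{lem.degree}
Let $B$ be a closed ball in the domain of $F_0$, and let $p\in Z$. If $|\nabla S_p|\,|F_0|>|\rw_0-w(p)|^2$ on $\partial B$, then $\nabla S_p$ and $-F_0$ have the same degree on $B$.
\end{lemma}
\begin{proof}
On $\partial B$, the vectors $\nabla S_p$ and $F_0$ are nonzero, and by \eqref{eq.key} they never point in the same direction. So the linear homotopy from $\nabla S_p$ to $-F_0$ has no zero on $\partial B$.
\end{proof}

The last tool is a continuation principle on possibly singular sets. The appendix derives it from \cite{BH}.

\begin{lemma}\label{lem.mod2}
Let $A$ be an analytic set of dimension $q\ge1$. Let $\Psi_t:A\to\R^q$, $t\in[0,1]$, be a continuous homotopy whose zeros form a compact subset of $A\times[0,1]$. Suppose that $\Psi_0$ has exactly one zero, that $A$ is a $q$-dimensional analytic submanifold near it, and that its index is odd. Then $\Psi_1$ has a zero.
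\end{lemma}

\section{From Steep Storage Functions to Maximality}\label{sec.main}
\begin{definition}\label{def.steep}
The family $\{S_p\}_{p\in Z}$ is \emph{steep} if:
\begin{itemize}
\item[(S1)] $\nabla S_p(x)$ is continuous in $(x,p)\in\R^n\times Z$;
\item[(S2)] $\nabla S_p(x)=0$ only for $x=\rx_p$;
\item[(S3)] whenever the sequences $x_j$, $v(p_j)$ and $\nabla S_{p_j}(x_j)$ are bounded, so is $\rx_{p_j}$.
\end{itemize}
\end{definition}

\begin{remark}
The following families are steep.
\begin{enumerate}
\item[i)] Quadratic families $(x-\rx_p)^\top P(p)(x-\rx_p)$, with $P$ continuous and $P\succeq c\,\mathrm{Id}$ for some $c>0$.
\item[ii)] Bregman families $V(x)-V(\rx_p)-\nabla V(\rx_p)^\top(x-\rx_p)$, as in \cite{SP,CvdS}, where $V$ is $\mathcal C^1$, strictly convex and superlinear. Indeed, $|\nabla V(x)|\ge(V(x)-V(0))/|x|\to\infty$ as $|x|\to\infty$.
\item[iii)] Convex families satisfying (S1) and $S_p(x)\ge c|x-\rx_p|^\alpha$ for $|x-\rx_p|\ge1$, with $c>0$ and $\alpha>1$. Here convexity gives $|\nabla S_p(x)|\ge S_p(x)/|x-\rx_p|$.
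\end{enumerate}
\end{remark}

\begin{thm}\label{thm.main}
Let $\Sigma$ be an EIPS system with a steep family of storage functions and at least one equilibrium. Assume one of the following:
\begin{enumerate}
\item[i)] $f$ and $h$ are analytic;
\item[ii)] some equilibrium is isolated;
\item[iii)] there is a nonempty open set of states, each of which can be steered to any other in finite time by a bounded input.
\end{enumerate}
Then, for every passivizing $T$, the relation $\lambda$ is maximally monotone and $\tilde\Sigma$ is MEIP. In particular, $k$ is a bi-Lipschitz image of $\R^d$.
\end{thm}

By Lemma~\ref{lem.minty}, it suffices to show that $D=\R^d$. We begin with the analytic case.

\begin{proof}[Proof under i)]
The sets $Z$ and $X(\rw)$ are analytic. Let $M=\dim Z$.

We use the following construction twice. Let $p_0=(\rx_0,\ru_0)\in Z$ and $\rw_0=w(p_0)$. Suppose that $X(\rw_0)$ is an $m$-dimensional submanifold near $\rx_0$, with tangent space $\mathcal T$ at $\rx_0$. A \emph{slice} at $p_0$ is an open ball $N$ about the origin of $\mathcal T^\perp$, so small that $\rx_0+\overline N$ lies in the domain of $F_0$ and
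\begin{equation}\label{eq.slice}
(\rx_0+\overline N)\cap X(\rw_0)=\{\rx_0\}.
\end{equation}
Then $F_0\ne0$ on $\rx_0+\partial N$. By compactness there is $\delta>0$ such that $F(\rx_0+\tau+\xi,\rw)$ is defined for $\xi\in\overline N$, $|\tau|\le\delta$ and $|\rw-\rw_0|\le\delta$, and for these $\tau,\rw$,
\begin{equation}\label{eq.rim}
|F(\rx_0+\tau+\xi,\rw)|\ge\delta\quad\text{if }\xi\in\partial N.
\end{equation}
When $m=n$, we have $N=\{0\}$ and $\partial N=\emptyset$.

\emph{Step 1: $\dim X(\rw_0)\le M-d$ for every $\rw_0\in D$.}
Let $m=\dim X(\rw_0)$ and $Z_0=Z\cap w^{-1}(\rw_0)$. Choose $p_0\in Z_0$ near which $Z_0$ is an $m$-dimensional submanifold, and take a slice at $p_0$. Fix $\tau\in\mathcal T$ with $|\tau|\le\delta$, a vector $\rw_1$ with $|\rw_1-\rw_0|\le\delta$, and $\eps\in(0,1)$. Put $\rw_t=(1-t)\rw_0+t\rw_1$. For $(\xi,p)\in\overline N\times Z_0$, define
\[
\Psi_t(\xi,p)=\eps\nabla S_p(x)-F(x,\rw_t),\qquad x=\rx_0+t\tau+\xi.
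\]
We apply Lemma~\ref{lem.mod2} on the $n$-dimensional analytic set $N\times Z_0$.

At a zero, \eqref{eq.key} gives
\begin{equation}\label{eq.apriori}
\eps|\nabla S_p(x)|^2=\eps^{-1}|F(x,\rw_t)|^2\le t^2\delta^2.
\end{equation}
Hence $|F|<\delta$, and $\xi\notin\partial N$ by \eqref{eq.rim}. Since $v$ is constant on $Z_0$, (S3) confines $p$ to a bounded set. The zeros therefore form a compact subset of $N\times Z_0\times[0,1]$. For $t=0$, \eqref{eq.apriori} and (S2) force $\rx_0+\xi=\rx_p$. By \eqref{eq.slice}, the only zero of $\Psi_0$ is $(0,p_0)$.

We compute its index by two local homotopies. The first is
\begin{equation}\label{eq.hom1}
\eps\nabla S_p(\rx_0+\xi)-(1-s)F_0(\rx_0+\xi),\qquad s\in[0,1].
\end{equation}
At a zero, taking the inner product with $\nabla S_p$ and using \eqref{eq.key} gives $\eps|\nabla S_p|^2\le0$. So $(0,p_0)$ remains the only zero.

For the second, put $L(\xi,p)=\rx_0+\xi-\rx_p$. Let $c_s$ contract a coordinate ball of $Z_0$ to $p_0$, with $c_0$ the identity and $c_1\equiv p_0$. The homotopy
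\begin{equation}\label{eq.hom2}
\eps\nabla S_{c_s(p)}\big(\rx_{c_s(p)}+L(\xi,p)\big)
\end{equation}
starts where \eqref{eq.hom1} ends, and it is continuous by (S1). By (S2) it vanishes exactly when $L=0$, that is, only at $(0,p_0)$. It ends at $\eps\nabla S_{p_0}(\rx_0+L)$. Since $\R^n=\mathcal T^\perp\oplus\mathcal T$, the map $L$ is a local diffeomorphism. By (G), the index is $\pm1$.

Thus $\Psi_1$ has a zero, and there $|F(\rx_0+\tau+\xi,\rw_1)|\le\sqrt\eps\,\delta$. Letting $\eps\to0$ and using the compactness of $\overline N$, we find $\xi\in\overline N$ with $\rx_0+\tau+\xi\in X(\rw_1)$.

Let $\pi$ be the orthogonal projection onto $\mathcal T$. As $\tau$ and $\rw_1$ were arbitrary, the image of $Z$ under the smooth map $p\mapsto(\pi(\rx_p-\rx_0),w(p))$ contains a nonempty open subset of $\mathcal T\times\R^d$. A smooth image of countably many manifolds of dimension less than $m+d$ has measure zero in this space. Hence $M\ge m+d$.

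\emph{Step 2: $w$ is a submersion at some point of $Z$.}
Among the points near which $Z$ is an $M$-dimensional submanifold, choose a new $p_0$ at which the rank $r\le d$ of $w|_Z$ is largest. The rank is constant near $p_0$. So, with $\rw_0=w(p_0)$, the set $X(\rw_0)$ is a submanifold of dimension $M-r$ near $\rx_0$. Step~1 gives $M-r\le M-d$, and therefore $r=d$.

\emph{Step 3: $D=\R^d$.}
Take a slice $N$ at the point $p_0$ of Step~2. It has dimension $n-M+d$, so the analytic set $N\times Z$ has dimension $n+d$. Let $\rw_1\in\R^d$ be arbitrary, define $\rw_t$ as before, and put $R=|\rw_1-\rw_0|$. Fix $\eps>0$ with $\eps R^2<\delta^2$. On $\overline N\times Z$, define
\[
\Phi_t(\xi,p)=\big(\eps\nabla S_p(\rx_0+\xi)-F_0(\rx_0+\xi),\ w(p)-\rw_t\big).
\]
At a zero, \eqref{eq.key} gives $\eps|\nabla S_p|^2=\eps^{-1}|F_0|^2\le t^2R^2$. Thus $\xi\notin\partial N$ by \eqref{eq.rim}. Moreover, $v(p)$ is bounded by Lemma~\ref{lem.minty}, so $p$ is bounded by (S3). The zero set is therefore compact in $N\times Z\times[0,1]$. As in Step~1, the only zero of $\Phi_0$ is $(0,p_0)$.

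Deform the first component of $\Phi_0$ by \eqref{eq.hom1} and \eqref{eq.hom2}, where $c_s$ now contracts a coordinate ball of $Z$. The second component forces $w(p)=\rw_0$ at every zero, so the arguments of Step~1 show that no other zero appears. We arrive at
\[
\big(\eps\nabla S_{p_0}(\rx_0+L),\ w-\rw_0\big).
\]
The differential of $(L,w)$ at $(0,p_0)$ is injective. Indeed, if $(\xi',p')$ is in its kernel, then $p'$ is tangent to the level set of the submersion $w|_Z$, so $p'=(x',0)$ with $x'\in\mathcal T$. Then $\xi'=x'\in\mathcal T\cap\mathcal T^\perp=\{0\}$. Hence $(L,w)$ is a local diffeomorphism into $\R^{n+d}$, and the index is $\pm1$ by (G).

By Lemma~\ref{lem.mod2}, $\Phi_1$ has a zero $(\xi,p)$. Then $p$ is an equilibrium with $w(p)=\rw_1$.
\end{proof}

\begin{proof}[Proof under ii) or iii)]
We first show that $w|_Z$ is proper. Otherwise, by Lemma~\ref{lem.minty}, there are $p_j\in Z$ with $v(p_j)$ bounded and $|\rx_{p_j}|\to\infty$. By (S3),
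\begin{equation}\label{eq.blow}
\min_B|\nabla S_{p_j}|\to\infty\quad\text{for every closed ball }B.
\end{equation}

Under ii), let $p_0$ be isolated, and let $B$ be a ball about $\rx_0$ containing no other zero of $F_0$. By (S2), (G) and Lemma~\ref{lem.degree} with $p=p_0$, the degree of $-F_0$ on $B$ is $1$. For large $j$, \eqref{eq.blow} allows us to apply Lemma~\ref{lem.degree} with $p=p_j$. It also shows that $\nabla S_{p_j}$ has no zero in $B$. The same degree is then $0$, a contradiction.

Under iii), fix a point $a$ of the open set $O$ in question, and put $\varphi_j=S_{p_j}-S_{p_j}(a)$. Integrating \eqref{eq.eips} along trajectories from $a$ to $x$ and from $x$ to $a$ shows that $\sup_j|\varphi_j(x)|<\infty$ for each $x\in O$. By Baire's theorem, there are $C>0$ and a closed ball $B$, with center $b$ and radius $r>0$, on which $|\varphi_j|\le C$ for all $j$. The function $\varphi_j(x)+3C|x-b|^2/r^2$ is at most $C$ at $b$ and at least $2C$ on $\partial B$. It thus has an interior minimizer, where $|\nabla S_{p_j}|\le6C/r$. This contradicts \eqref{eq.blow}.

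Now fix $p_0\in Z$ and $\rw_1\in\R^d$. On $\R^{n+d}$, concatenate the homotopies
\[
\big((1-t)\nabla S_{p_0}-tf,\ w-\rw_0\big)\quad\text{and}\quad\big(-f,\ w-\rw_t\big).
\]
At a zero of the first with $t<1$, \eqref{eq.scat} gives $(1-t)|\nabla S_{p_0}(x)|^2\le0$, so $x=\rx_0$. Then \eqref{eq.scat} gives $z=z(p_0)$, so $u=\ru_0$. All remaining zeros are equilibria with $w$ in the segment $[\rw_0,\rw_1]$. By properness, the zero set is compact. The initial map has index $\pm1$ at its only zero $p_0$, by Lemma~\ref{lem.local} and (G). Lemma~\ref{lem.mod2} yields $\rw_1\in D$.
\end{proof}

\begin{remark}
Example~\ref{ex.smooth} shows that ``analytic'' cannot be replaced by ``$\mathcal C^\infty$'' in i), even for quadratic storage and $n=d=1$. Example~\ref{ex.tanh} satisfies (S1), (S2) and all of i)--iii), so (S3) cannot be dropped. Example~\ref{ex.drift} rules out the growth exponent $\alpha=1$ for convex families. Example~\ref{ex.torus} shows that (S2) cannot be dropped in ii). Condition (S1) was used only in i).
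\end{remark}

\section{General Storage Functions and Closed Relations}\label{sec.closed}
Without steepness, equilibria can escape to infinity, as in Example~\ref{ex.tanh}. Under a local condition, the resulting failure of closedness is the only obstruction to maximality.

\begin{definition}
An isolated equilibrium $p$ is \emph{regular} if at least one of the following holds:
\begin{enumerate}
\item[a)] $\rx_p$ is an isolated critical point of $S_p$;
\item[b)] $p$ is detectable: there is a neighborhood $U$ of $\rx_p$ such that every trajectory staying in $U$ with $(u,y)\equiv v(p)$ for $t\ge0$ tends to $\rx_p$;
\item[c)] $n\le2$, and $f,h$ are $\mathcal C^1$.
\end{enumerate}
\end{definition}

Condition a) is automatic if $S_p$ is convex. By {\L}ojasiewicz's gradient inequality \cite{Loj}, it is also automatic if $S_p$ is analytic.

In analogy with \cite{SJZ}, we call $k$ \emph{cursive} if it is the image of a continuous, injective and proper map $\R^d\to\R^{2d}$.

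\begin{thm}\label{thm.closed}
Let $\Sigma$ be EIPS, and suppose that each pair in $k$ is attained at a regular equilibrium. For any passivizing $T$, the following are equivalent:
\begin{enumerate}
\item[i)] $k$ is nonempty and closed;
\item[ii)] $\tilde\Sigma$ is MEIP;
\item[iii)] $k$ is cursive.
\end{enumerate}
The equivalence of ii) and iii) holds without regularity.
\end{thm}
\begin{proof}
Lemma~\ref{lem.minty} shows that ii) implies iii), and iii) implies i) because proper maps have closed images. Under iii), $D$ is also open, by invariance of domain. Hence $D=\R^d$, which is ii).

To deduce ii) from i), it again suffices to show that $D$ is open. Let $\rw_0=w(p_0)$ with $p_0$ regular, so that $\rx_0$ is an isolated zero of $F_0$. We claim that $-F_0$ has index $1$ there. It then follows that $F(\cdot,\rw)$ has a zero for all $\rw$ near $\rw_0$, as required.

In case a), the claim follows from Lemma~\ref{lem.degree} and (G).

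In the other cases, note that $\dot S_{p_0}\le-|z-z(p_0)|^2$ along every solution of $\dot x=F_0(x)$, so $\rx_0$ is stable. In case b), consider a solution starting close to $\rx_0$. Its limit set is a compact subset of $U$ on which $S_{p_0}$ is constant. By the Arzel\`a--Ascoli theorem, this set contains a forward solution. Along it, $w=\rw_0$ and $z=z(p_0)$, so it tends to $\rx_0$. The constant is therefore zero, and $\rx_0$ is asymptotically stable. Kurzweil's theorem for continuous vector fields \cite{Kurzweil} gives a smooth, positive-definite local Lyapunov function $W$ with $\nabla W^\top F_0<0$ away from $\rx_0$. Then $-F_0$ is linearly homotopic to $\nabla W$, and (G) applies.

In case c), if $\rx_0$ is asymptotically stable, we conclude in the same way. This always happens when $n=1$. Otherwise, every small disc about $\rx_0$ contains a forward solution that does not tend to $\rx_0$. By stability, its limit set omits $\rx_0$, so by the Poincar\'e--Bendixson theorem it is a periodic orbit. The only zero this orbit can enclose is $\rx_0$, which thus has index $1$.
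\end{proof}

\begin{remark}
Example~\ref{ex.drift} shows that isolation is needed. Example~\ref{ex.torus} shows that isolation alone is not enough when $n=3$, so the bound in c) is exact. For $d=1$, the definition in \cite{SJZ} allows a null set of self-crossings. By \cite[Theorem~7]{SJZ}, this makes no difference for EIPS systems.
\end{remark}

\section{The Network Optimization Framework}\label{sec.net}
For $d>1$, a maximally monotone relation need not be a subdifferential. We call a relation \emph{reciprocal} if $\oint\ry^\top d\ru=0$ along every closed Lipschitz curve in it. Let $\boldsymbol\lambda$ and $\boldsymbol\gamma$ be the stacked relations of the transformed agents and of the controllers. The network is \emph{feasible} if
\begin{equation}\label{eq.feas}
\E^\top(\mathrm{ri}\,\mathrm{ran}\,\boldsymbol\lambda)\cap\mathrm{ri}\,\mathrm{dom}\,\boldsymbol\gamma\neq\emptyset.
\end{equation}

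\begin{thm}\label{thm.network}
Suppose that each agent satisfies the hypotheses of Theorem~\ref{thm.main}, or those of Theorem~\ref{thm.closed} with $k_i$ nonempty and closed, or is EIPS with $k_i$ cursive. Let $T_i$ be passivizing with indices $\rho_i'>0$, $\nu_i'\ge0$. Assume that the controllers are MEIP and the network is feasible.
\begin{enumerate}
\item[i)] The network has an equilibrium, with signals $(\tilde\ru,\tilde\ry,\bar\zeta,\bar\mu)$. The vectors $\tilde\ry$ and $\bar\zeta$ are unique.
\item[ii)] If the network is well-posed, then $\tilde y\to\tilde\ry$ and $\zeta\to\bar\zeta$ along every bounded trajectory. The signals $\tilde u_i,u_i,y_i$ also tend to their equilibrium values if $\nu_i'>0$, and so does $\mu_e$ if $\Pi_e$ is output-strictly passive. All trajectories are bounded if the storage functions of all components are radially unbounded.
\item[iii)] Suppose that $d=1$, or that all $k_i,\gamma_e$ are reciprocal and $T_i=T_i^0\otimes\mathrm{Id}_d$. Then $\lambda_i=\partial\Lambda_i$ and $\gamma_e=\partial\Gamma_e$ for closed proper convex functions $\Lambda_i,\Gamma_e$. The pairs $(\tilde\ry,\bar\zeta)$ and $(\tilde\ru,\bar\mu)$ solve, respectively,
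\begin{align*}
&\min_{\zeta=\E^\top y}\ \sum_i\Lambda_i^\star(y_i)+\sum_e\Gamma_e(\zeta_e),\tag{TOPP}\\
&\min_{u=-\E\mu}\ \sum_i\Lambda_i(u_i)+\sum_e\Gamma_e^\star(\mu_e).\tag{TOFP}
\end{align*}
\end{enumerate}
\end{thm}

Once maximality is available, the argument follows the pattern of \cite{BZA,SZmimo}.

\begin{proof}
i) By Theorems~\ref{thm.main} and~\ref{thm.closed}, $\boldsymbol\lambda$ is maximally monotone. Equilibrium outputs are the zeros of $\mathcal A=\boldsymbol\lambda^{-1}+\E\boldsymbol\gamma\E^\top$. By \cite[Theorem~12.43]{RW}, $J^\top\mathcal MJ$ is maximally monotone whenever $\mathcal M$ is and the range of the matrix $J$ meets $\mathrm{ri}\,\mathrm{dom}\,\mathcal M$. Taking $\mathcal M=\boldsymbol\lambda^{-1}\times\boldsymbol\gamma$ and $Jy=(y,\E^\top y)$, we see from \eqref{eq.feas} that $\mathcal A$ is maximally monotone. Evaluating \eqref{eq.eips} at equilibria shows that $\lambda_i^{-1}$ is strongly monotone with modulus $\rho_i'$. So $\mathcal A$ is also strongly monotone, and it has exactly one zero \cite[Proposition~12.54]{RW}.

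ii) Let $W\ge0$ be the sum of all storage functions at this equilibrium. The cross terms cancel by \eqref{eq.couple}, leaving
\begin{multline*}
\dot W\le-\sum_i\big(\rho_i'|\tilde y_i-\tilde\ry_i|^2+\nu_i'|\tilde u_i-\tilde\ru_i|^2\big)\\-\sum_e\sigma_e|\mu_e-\bar\mu_e|^2.
\end{multline*}
Here $\sigma_e\ge0$, and $\sigma_e>0$ for output-strictly passive controllers. If $W$ is radially unbounded, all trajectories are bounded. On a bounded trajectory the state has bounded velocity, so the signals are uniformly continuous in time. The right-hand side is integrable, and it tends to zero by Barbalat's lemma. Finally, $(u_i,y_i)=T_i^{-1}(\tilde u_i,\tilde y_i)$.

iii) On closed curves, $\oint\tilde\ry^\top d\tilde\ru=\det T_i^0\oint\ry^\top d\ru$, because the remaining terms are exact differentials. So reciprocity passes from $k_i$ to $\lambda_i$.

By Minty's theorem, $\lambda_i=\{(s-Y(s),Y(s)):s\in\R^d\}$, where $Y=(\mathrm{Id}+\lambda_i^{-1})^{-1}$ is monotone and $1$-Lipschitz. Since $\oint\tilde\ry^\top d\tilde\ru=\oint Y(s)^\top ds$, reciprocity makes $Y$ the gradient of a convex function. For $d=1$ this holds automatically. Moreau \cite{Moreau} proved that a $1$-Lipschitz gradient of a convex function has the form $(\mathrm{Id}+\partial g)^{-1}$, with $g$ closed, proper and convex. Thus $\lambda_i=\partial\Lambda_i$ for $\Lambda_i=g^\star$. The same reasoning applies to $\gamma_e$.

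Now $(\tilde\ru,\bar\mu)$ is a subgradient of the cost of (TOPP) at $(\tilde\ry,\bar\zeta)$, and it is orthogonal to the constraint subspace because $\tilde\ru+\E\bar\mu=0$. This proves optimality. The proof for (TOFP) is symmetric.
\end{proof}

\begin{remark}
One can always choose all $\nu_i'>0$. Then $\boldsymbol\lambda$ is strongly monotone and onto, so \eqref{eq.feas} involves only the controllers and the graph. It holds if $0\in\mathrm{ri}\,\mathrm{dom}\,\gamma_e$ for all $e$, as for static gains and integrators. A feasibility assumption is not stated in \cite[Theorem~8]{SJZ}, but one is needed there too. The MEIP controllers $\dot\eta_e=\zeta_e-1$, $\mu_e=\eta_e$, placed around an oriented cycle, admit no network equilibrium.
\end{remark}

\section{Case Studies}\label{sec.case}
\subsection{A Network of Lorenz-Type MIMO Agents}
Let $r>1$, and let $G=(G_1,G_2)$ be any analytic monotone map on $\R^d\times\R^\ell$ with $G(0)=0$. Consider the agent with output $y=a$ and dynamics
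\begin{align*}
\dot a&=-a+b-G_1(a,\chi)+u,& \dot\chi&=-G_2(a,\chi),\\
\dot b&=-b+qa,& \dot q&=r-q-a^\top b,
\end{align*}
where $a,b\in\R^d$, $\chi\in\R^\ell$ and $q\in\R$. For $G=0$, these are forced equations of Lorenz type if $d=1$, and of Maxwell--Bloch type if $d=2$. In general, the steady-state relation has no explicit form and the equilibria need not be isolated.

Every equilibrium satisfies $|\mathrm b|^2+\mathrm q^2=r\mathrm q$. Hence $0\le\mathrm q\le r$ and $(1+\mathrm q)^2+|\mathrm b|^2\le(1+r)^2$. Write $\Delta$ for deviations from the equilibrium, and take $S_p=\frac12|\Delta x|^2$. The cubic terms cancel, and the contribution of $G$ is nonpositive. Therefore
\begin{align*}
\dot S_p&\le\Delta u^\top\Delta y-|\Delta a|^2-|\Delta b|^2-(\Delta q)^2\\
&\qquad+(1+\mathrm q)\Delta a^\top\Delta b-\Delta q\,\mathrm b^\top\Delta a\\
&\le\Delta u^\top\Delta y-\rho|\Delta y|^2,\qquad\rho=1-\tfrac14(1+r)^2.
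\end{align*}
This estimate needs the bound on $\mathrm q$, and it fails between arbitrary pairs of states.

Setting $q=r$ and all other variables to zero gives an equilibrium. By Theorem~\ref{thm.main}~i), the transformation $\tilde u=u+\beta y$, $\tilde y=y$, with $\beta>-\rho$, yields an output-strictly MEIP agent for every such $G$. With the controllers $\mu_e=\zeta_e$, Theorem~\ref{thm.network} gives output convergence on every graph and from every initial state.

When $G=0$, we have $k^{-1}(\ry)=\ry-r\ry/(1+|\ry|^2)$, which is reciprocal but not monotone. The limit then solves (TOPP) with
\[
\Lambda_i^\star(\ry)=\tfrac{1+\beta}{2}|\ry|^2-\tfrac r2\log(1+|\ry|^2).
\]

\subsection{Eliminating the Internal Nodes of a Monotone Circuit}
Let $G=(G_1,G_2)$ be analytic and monotone on $\R^d\times\R^\ell$, mapping terminal and internal potentials $(a,\chi)$ to currents. The relation seen at the terminals is
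\[
k=\{(G_1(a,\chi),a):G_2(a,\chi)=0\}.
\]
It is the steady-state relation of $\dot a=u-G_1$, $\dot\chi=-G_2$, $y=a$. This system is passive about every equilibrium, with $S_p=\frac12|\Delta x|^2$. By Theorem~\ref{thm.main}~i), $k$ is either empty or maximally monotone. The qualification $0\in\mathrm{ri}\,\mathrm{ran}\,G_2$, which \cite[Theorem~12.43]{RW} would call for, need not be checked.

\section{Conclusions}
For an analytic EIPS system with steep storage functions, one equilibrium suffices for every passivizing transformation to produce an MEIP system. An isolated equilibrium or controllability on an open set can replace analyticity. For other storage functions and regular equilibria, maximality amounts to the steady-state relation being nonempty and closed. These results hold for any number of inputs and remove the need to verify cursiveness in the framework of \cite{SJZ}. We have not determined whether (S1) is needed in the analytic case, and semidefinite storage functions remain to be treated.

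\appendices
\section{Proof of Lemma~\ref{lem.mod2}}
Homology is taken with coefficients in $\mathbb Z_2$. The set $A$ has a locally finite triangulation \cite{LojT}. By \cite{BH}, it carries a locally finite $q$-cycle that generates the local homology at each point where $A$ is a $q$-dimensional analytic submanifold. For every compact $K\subset A$, this cycle defines a class $[A]\in H_q(A,A\setminus K)$, compatibly with shrinking $K$.

Let $K$ be the projection of the zero set to $A$. Then $\Psi_t$ is a homotopy of maps of pairs $(A,A\setminus K)\to(\R^q,\R^q\setminus\{0\})$. Hence
\[
(\Psi_t)_*[A]\in H_q(\R^q,\R^q\setminus\{0\})=\mathbb Z_2
\]
does not depend on $t$. If $a_0$ is the zero of $\Psi_0$, then $\Psi_0$ factors through $(A,A\setminus\{a_0\})$. By excision, $(\Psi_0)_*[A]$ is the index modulo two, which is $1$. If $\Psi_1$ had no zero, it would factor through $(A,A)$, giving $(\Psi_1)_*[A]=0$. \hfill$\square$

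\section{Construction of Example~\ref{ex.torus}}
We adapt the known idea of surrounding a stable equilibrium by invariant tori so that its index vanishes; cf.\ \cite{Erle,BV}.

Let $C$ be the circle of radius $3$ about $(3,0,0)$ in the plane $x_3=0$, and put $\sigma(x)=\mathrm{dist}(x,C)-2$. The collar $\{|\sigma|\le1/2\}$ lies in $\{1<|x|<10\}$ and avoids both $C$ and its axis. On the collar, let $a$ be the unit vector field of rotation about that axis. It is orthogonal to $\nabla\sigma$ and to $e_3=(0,0,1)$. Choose a smooth $b:\R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. For $10^j\le|x|<10^{j+1}$, $j\in\mathbb Z$, set
\begin{align*}
\beta&=b(\sigma(10^{-j}x))\,b(u/|x|),\\
H(x,u)&=(1-\beta)e_3+\beta\,a(10^{-j}x),
\end{align*}
and let $H(0,u)=e_3$. On $\R^4\setminus\{0\}$, the field $H$ is smooth, invariant under scaling by $10$, and satisfies $0<|H|\le1$. By this invariance, its derivatives grow at most like powers of $|(x,u)|^{-1}$ near the origin. Consequently
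\[
f(x,u)=e^{-1/(|x|^2+u^2)}H(x,u),\qquad f(0,0)=0,
\]
is $\mathcal C^\infty$ and vanishes only at the origin. Take $y=u$.

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. For $c>0$, define
\[
S(x)=c\sum_{j\in\mathbb Z}\exp(-10^{-j})\,\vartheta(\sigma(10^{-j}x)).
\]
The factor $\vartheta(\sigma(10^{-j}x))$ is smooth, equals $0$ for $|x|\le10^j$, and equals $1$ for $|x|\ge10^{j+1}$. The sum over $j\ge0$ is thus locally finite, and the sum over $j<0$ converges uniformly with all derivatives. So $S$ is $\mathcal C^\infty$, positive definite and radially unbounded.

If $\nabla S(x)\ne0$, then $|\sigma(10^{-j}x)|\le1/4$ for exactly one $j$, and $|x|\ge10^j$. Since $s^3e^{-s}$ is bounded for $s>0$, a sufficiently small $c$ ensures
\[
|\nabla S(x)|\le c\,10^{-j}\exp(-10^{-j})\max\vartheta'\le|x|^2/16.
\]
At such a point, if $|u|\le|x|/4$, then $\beta=1$ and $\dot S=0$. Otherwise $\dot S\le|x|^2/16\le u^2$. Thus $\dot S\le uy$ everywhere. \hfill$\square$

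\end{document}
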